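# Convexity from midpoints at a sequence of distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a closed subset of a Hilbert space that contains the midpoint of any two of its points whose distance belongs to a given positive sequence tending to $0$. We show that $\Omega$ contains the convex hull of each of its compact connected subsets. We deduce that $\Omega$ is convex if it is path connected, or if it is connected and the dimension is finite. We also show that a closed connected subset of a Hilbert space, not assumed convex, is $r$-convex if and only if its modulus of convexity satisfies $\limsup_{\varepsilon\to0}\delta_\Omega(\varepsilon)/\varepsilon^2\ge 1/(8r)$.

## 1. Introduction

By a theorem of Tietze [10] and Nakajima [7], a closed connected subset of Euclidean space is convex as soon as it is convex near each of its points. Weber and Reißig [11] discovered that only segments of certain lengths have to be tested. We ask whether it is enough to test a single point on each of these segments.

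In what follows, $X$ is a real Hilbert space with $\dim X\ge2$. We write $B(c,r)$ and $\overline B(c,r)$ for open and closed balls, and $[x,y]$ for the segment joining $x$ and $y$. A *null sequence* is a sequence of positive numbers tending to $0$, and a *continuum* is a non-empty compact connected metric space.

**Definition.** A set $\Omega\subseteq X$ has the *midpoint property for* $\varepsilon>0$ if
$$x,y\in\Omega,\quad \|x-y\|=\varepsilon\quad\Longrightarrow\quad (x+y)/2\in\Omega .$$
It has *property* (M) if it has the midpoint property for every member of some null sequence $(\varepsilon_i)$.

Recall that $\Omega$ is *$r$-convex* if, for all $x,y\in\Omega$, it contains the intersection of all closed balls of radius $r$ that contain $x$ and $y$. The intersection of the empty family is $X$. The *modulus of convexity* of $\Omega$ is
$$\delta_\Omega(\varepsilon)=\sup\{\delta\ge0 \mid \overline B((x+y)/2,\delta)\subseteq\Omega \text{ for all } x,y\in\Omega \text{ with } \|x-y\|=\varepsilon\},$$
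where $\sup\emptyset=-\infty$. Thus (M) says precisely that $\delta_\Omega\ge0$ along a null sequence.

The two results closest to ours are [11, Proposition 2.4] and [11, Proposition 5.2 and Theorem 2.1]. The second extends work of Balashov and Repovš [1].

**Theorem 1.1.** *Let $\Omega\subseteq X$ be closed and connected, and let $(\varepsilon_i)$ be a null sequence. If $[x,y]\subseteq\Omega$ for all $x,y\in\Omega$ whose distance is one of the $\varepsilon_i$, then $\Omega$ is convex.*

**Theorem 1.2.** *Let $r>0$. A closed connected set $\Omega\subseteq X$ is $r$-convex if and only if $\liminf_{\varepsilon\to0}\delta_\Omega(\varepsilon)/\varepsilon^2\ge1/(8r)$. For closed convex $\Omega$, this limit inferior is a limit in $[0,\infty]$.*

Further characterizations of strong convexity and of local convexity have since appeared in [8, 9]. Tests that use segments spanned by isosceles or right triples of points are studied in [5, 4]. We are not aware of earlier work on property (M).

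For closed sets, one usually passes from midpoints to segments by repeated bisection. Under (M), bisection may stop after one step, since $\varepsilon_i/2$ need not belong to the sequence. The proof of Theorem 1.1 in [11] sweeps out triangles by segments that lie in $\Omega$ by hypothesis. Property (M) supplies no segment to start from. In fact, a sine curve can have the midpoint property for all multiples of a given length (Example 2.5).

We show that (M) nevertheless implies convexity for closed connected sets in finite dimensions, and for closed path connected sets in any dimension. For strong convexity we obtain a criterion valid for all closed connected sets: the limit inferior in Theorem 1.2 may be replaced by the limit superior.

The main difficulty is the following. If a chord of length $\varepsilon$ slides along a curve in $\Omega$, its midpoint traces a new curve in $\Omega$. This lowers the largest squared distance from any given point by at least $\varepsilon^2/4$. But the ends move by $\varepsilon/2$, and the new curve need not meet the old one, so iteration may use up the curve before straightening it. We therefore slide a whole chain of $n$ links, and relax it by splicing two of its positions together. The gain is then of order $(n\varepsilon)^2$, while the ends move by at most $n\varepsilon/2$, however often we splice.

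## 2. The main results

**Theorem 2.1.** *Let $\Omega\subseteq X$ be closed and have property* (M). *Then $\operatorname{conv}C\subseteq\Omega$ for every continuum $C\subseteq\Omega$. Moreover, $\Omega$ is convex in each of the following cases:*

(i) *$\Omega$ is path connected.*

(ii) *$\Omega$ is connected and $\dim X<\infty$.*

(iii) *$\Omega$ is connected and contains a continuum that does not lie on a line.*

The first assertion and cases (i) and (ii) remain true if distances are measured in any equivalent norm; see Remark 5.3. So a closed connected subset of a finite-dimensional normed space is convex if and only if it has property (M).

If $0<\|x-y\|=\varepsilon\le 2r$, the midpoints of the short circular arcs of radius $r$ joining $x$ and $y$ are the points
$$\frac{x+y}2+h_r(\varepsilon)\,v,\qquad \|v\|=1,\quad v\perp x-y, \tag{1}$$
where $h_r(\varepsilon)=r-\sqrt{r^2-\varepsilon^2/4}$.

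**Theorem 2.2.** *Let $r>0$ and let $\Omega\subseteq X$ be closed and connected. Then* (i) *and* (ii) *below are equivalent. If $\dim X\ge3$, they are also equivalent to* (iii).

(i) *$\Omega$ is $r$-convex.*

(ii) *$\limsup_{\varepsilon\to0}\delta_\Omega(\varepsilon)/\varepsilon^2\ge1/(8r)$.*

(iii) *There is a null sequence $(\varepsilon_i)$ in $(0,2r]$ such that $\Omega$ contains all the points* (1) *whenever $x,y\in\Omega$ and $\|x-y\|$ is one of the $\varepsilon_i$.*

For sets already known to be convex, these equivalences follow from [11]. Condition (iii) should also be compared with [11, Proposition 2.3], which requires the entire arcs to lie in $\Omega$.

We leave two cases undecided. One is whether (M) implies convexity of a closed connected set in infinite dimensions all of whose subcontinua are points or segments. The other is whether condition (iii) of Theorem 2.2 is sufficient in the plane.

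Both theorems rest on an estimate that uses only one distance. An *$\varepsilon$-chain* in $\Omega$ from $x$ to $y$ is a sequence $x=p_0,\dots,p_N=y$ in $\Omega$ with $\|p_j-p_{j-1}\|\le\varepsilon$ for all $j$. Let $d_\varepsilon(x,y)$ be the infimum of the lengths $\sum_j\|p_j-p_{j-1}\|$ of such chains.

**Proposition 2.3.** *Let $\Omega\subseteq X$ have the midpoint property for $\varepsilon$, and let $C\subseteq\Omega\cap\overline B(c,R)$ be a continuum. Then*
$$d_\varepsilon(x,y)\le 2R+\varepsilon\qquad\text{for all }x,y\in C.$$

The bound depends neither on the dimension nor on the shape of $C$. A segment shows that the factor $2$ is optimal.

If entire segments are tested, a single length gives much more. The next result contains Theorem 1.1.

**Proposition 2.4.** *Let $\varepsilon>0$ and let $\Omega\subseteq X$ be closed and connected. If $[x,y]\subseteq\Omega$ for all $x,y\in\Omega$ with $\|x-y\|=\varepsilon$, then the same holds for all $x,y\in\Omega$ with $\|x-y\|\ge\varepsilon$.*

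Here the hypothesis cannot be weakened to the midpoint property.

**Example 2.5.** Let $\Omega\subseteq\mathbb R^2$ be the graph of $p(t)=\frac{\varepsilon}{20}\sin(4\pi t/\varepsilon)$. Since $|p'|<1$, the distance between $(s,p(s))$ and $(t,p(t))$ is strictly increasing in $t>s$. For $k\in\mathbb N$ it therefore equals $k\varepsilon$ only at $t=s+k\varepsilon$. The midpoint is then $(s+k\varepsilon/2,p(s))$, which lies in $\Omega$ because $p$ has period $\varepsilon/2$. So $\Omega$ has the midpoint property for every $k\varepsilon$, although it contains no segment of positive length.

## 3. Preliminaries

We write $\operatorname{conv}$ and $\operatorname{cl}$ for convex hull and closure, and $\mathbb N=\{1,2,\dots\}$. Circles and discs are always taken in two-dimensional affine subspaces of $X$. We quote two known results.

**Lemma 3.1** ([6, Theorem 5.2]). *Let $A$ and $B$ be closed subsets of a compact metric space $Y$. If no continuum in $Y$ meets both, then $Y$ is the union of two disjoint closed sets, one containing $A$ and the other containing $B$.*

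**Lemma 3.2** ([11, Propositions 3.1 and 5.3]). *A closed convex set $\Omega\subseteq X$ is $r$-convex if and only if it satisfies condition* (iii) *of Theorem 2.2.*

The next lemma belongs to the family of mountain climbing and ladder moving theorems; see [3]. Its proof is the parity argument usual in that subject. We include it because we need the statement for arbitrary continua.

**Lemma 3.3.** *Let $T$ be a continuum, let $a,b\in T$, and let $f\colon T\times T\to\mathbb R$ be continuous. Assume that $f(t,t)\le0$ for all $t\in T$ and that $f(a,b)>0$. Then $f^{-1}(0)$ contains a continuum that meets both $\{a\}\times T$ and $T\times\{b\}$.*

*Proof.* Give $T\times T$ the maximum metric and let $\eta>0$. As $T$ is connected, there are points $a=t_0,\dots,t_N=b$ of $T$ with consecutive distances at most $\eta$. Cut the triangle $\{(\sigma,\tau)\mid 0\le\sigma\le\tau\le N\}$ into small triangles along the lines on which $\sigma$, $\tau$ or $\tau-\sigma$ is an integer. Call a vertex $(j,k)$ *positive* if $f(t_j,t_k)>0$, and call an edge *mixed* if exactly one of its ends is positive.

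Every small triangle has either no mixed edge or two. Regard two mixed edges as adjacent if they belong to the same small triangle. In the resulting graph, interior edges have degree $2$ and boundary edges have degree $1$. Hence the mixed boundary edges are joined in pairs by paths. None of them lies on the side $\sigma=\tau$. An odd number lie on the side $\sigma=0$, since $(0,N)$ is positive and $(0,0)$ is not. So some path leads from the side $\sigma=0$ to the side $\tau=N$.

Let $F_\eta$ consist of the points $(t_j,t_k)$ for which $(j,k)$ is the positive end of an edge of this path. These points form a sequence from $\{a\}\times T$ to $T\times\{b\}$ with steps at most $\eta$. At each of them $f>0$, and each is within $\eta$ of a point where $f\le0$.

By compactness, $F_\eta$ converges in the Hausdorff metric to a compact set $F$ along some sequence $\eta\to0$. Then $F$ meets $\{a\}\times T$ and $T\times\{b\}$, and $f=0$ on $F$. Since the steps tend to $0$, the set $F$ cannot be split into two non-empty parts at positive distance. Hence it is connected. ∎

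## 4. A single distance

In the following definition and the two lemmas after it, $\Omega\subseteq X$ has the midpoint property for a fixed $\varepsilon>0$, and $x,y\in\Omega$.

**Definition.** Let $n\in\mathbb N$. An *$n$-train* is a point $z=(z_0,\dots,z_n)\in\Omega^{n+1}$ with $\|z_k-z_{k-1}\|\le\varepsilon/2$ for $1\le k\le n$. An *$n$-passage from $x$ to $y$* is a continuum $T\subseteq\Omega^{n+1}$ of $n$-trains that contains a train $a$ with $a_0=x$ and a train $b$ with $b_n=y$. We put $T_k=\{z_k\mid z\in T\}$.

**Lemma 4.1.** *Let $T$ be an $n$-passage from $x$ to $y$, where $n\varepsilon/2<d_\varepsilon(x,y)$, and let $0<k<n$. Then there is an $n$-passage $T'$ from $x$ to $y$ such that $T'_j\subseteq T_j$ for $j\ne k$ and*
$$T'_k\subseteq\{(u+v)/2\mid u\in T_{k-1},\ v\in T_{k+1},\ \|u-v\|=\varepsilon\}.$$

*Proof.* Choose $a,b\in T$ with $a_0=x$ and $b_n=y$. For $z,w\in T$ put
$$f(z,w)=\|z_{k-1}-w_{k+1}\|-\varepsilon .$$
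The triangle inequality gives $f(z,z)\le0$. If $f(a,b)\le0$, then $a_0,\dots,a_{k-1},b_{k+1},\dots,b_n$ is an $\varepsilon$-chain from $x$ to $y$ of length at most
$$(k-1)\varepsilon/2+\varepsilon+(n-k-1)\varepsilon/2=n\varepsilon/2,$$
contrary to the hypothesis. So $f(a,b)>0$. By Lemma 3.3 there is a continuum $F\subseteq f^{-1}(0)$ that meets $\{a\}\times T$ and $T\times\{b\}$.

Let $T'$ be the image of $F$ under the continuous map
$$(z,w)\mapsto\Big(z_0,\dots,z_{k-1},\ \frac{z_{k-1}+w_{k+1}}2,\ w_{k+1},\dots,w_n\Big).$$
For $(z,w)\in F$, the new entry lies in $\Omega$ by the midpoint property, and it has distance $\varepsilon/2$ from both of its neighbors. So $T'$ is a continuum of $n$-trains. A pair with $z=a$ gives a train beginning at $x$, and a pair with $w=b$ gives a train ending at $y$. The stated inclusions hold by construction. ∎

Replacing vertices of a polygon by midpoints of their neighbors is familiar from Birkhoff's curve shortening [2]. Lemma 4.1 allows us to repeat this operation indefinitely while using only pairs at distance exactly $\varepsilon$.

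**Lemma 4.2.** *Let $T$ be an $n$-passage from $x$ to $y$, where $n\varepsilon/2<d_\varepsilon(x,y)$. Let $\varphi\colon X\to\mathbb R$ be continuous and $\gamma\ge0$, and assume that*
$$\varphi\Big(\frac{u+v}2\Big)\le\frac{\varphi(u)+\varphi(v)}2-\gamma\qquad\text{whenever }\|u-v\|=\varepsilon. \tag{2}$$
*Suppose that $\varphi\le M$ on $T_0\cup T_n$. Then for every $\theta>0$ there is an $n$-passage $T'$ from $x$ to $y$ with $T'_0\subseteq T_0$, $T'_n\subseteq T_n$ and*
$$\varphi\le M-\gamma k(n-k)+\theta\quad\text{on }T'_k,\qquad 0\le k\le n .$$

*Proof.* For an $n$-passage $S$ define
$$e_k(S)=\max\Big\{0,\ \max_{S_k}\varphi-M+\gamma k(n-k)\Big\},\qquad E(S)=\max_{0\le k\le n}e_k(S).$$
These numbers are finite because $S$ is compact, and $e_0(T)=e_n(T)=0$.

Let $S'$ be obtained from $S$ by applying Lemma 4.1 at the index $k$. Then $e_j(S')\le e_j(S)$ for $j\neq k$. The numbers $q_j=j(n-j)$ satisfy $(q_{k-1}+q_{k+1})/2=q_k-1$, so (2) yields
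$$e_k(S')\le\big(e_{k-1}(S)+e_{k+1}(S)\big)/2 .$$

Now suppose $e_0(S)=e_n(S)=0$, and apply Lemma 4.1 successively at $k=1,\dots,n-1$. By induction on $k$, we have $e_k\le(1-2^{-k})E(S)$ after the $k$th step, and the later steps do not increase $e_k$. The resulting passage $S^*$ thus satisfies
$$e_0(S^*)=e_n(S^*)=0,\qquad E(S^*)\le(1-2^{-n})E(S).$$
Starting from $T$, finitely many such rounds give a passage $T'$ with $E(T')\le\theta$. No step enlarges the sets with index $0$ or $n$. ∎

*Proof of Proposition 2.3.* Let $m$ be the smallest integer with $m\varepsilon>2R$, so that $m\varepsilon\le2R+\varepsilon$. Suppose that $d_\varepsilon(x,y)>m\varepsilon$, and put $n=2m$. The set
$$T=\{(u,\dots,u)\mid u\in C\}\subseteq\Omega^{n+1}$$
is an $n$-passage from $x$ to $y$. By the parallelogram law, $\varphi(u)=\|u-c\|^2$ satisfies (2) with $\gamma=\varepsilon^2/4$. Lemma 4.2, with $M=R^2$ and $k=m$, gives
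$$0\le R^2-m^2\varepsilon^2/4+\theta\qquad\text{for all }\theta>0 .$$
This contradicts $m\varepsilon>2R$. ∎

*Proof of Proposition 2.4.* Fix $x\in\Omega$. The set
$$W=\{y\in\Omega\mid \|x-y\|\le\varepsilon\ \text{ or }\ [x,y]\subseteq\Omega\}$$
is closed and non-empty, so it suffices to show that it is open in $\Omega$. This is clear at points $y$ with $\|x-y\|<\varepsilon$. Every other $y\in W$ satisfies $[x,y]\subseteq\Omega$. For such $y$, let $y'\in\Omega$ with $\|y-y'\|<\varepsilon<\|x-y'\|$. We must show that $[x,y']\subseteq\Omega$.

Some $z\in[x,y]$ has distance $\varepsilon$ from $y'$, and so $[x,z]\cup[z,y']\subseteq\Omega$. Hence the compact set $\Omega\cap\operatorname{conv}\{x,z,y'\}$ contains a shortest path $g\colon[0,L]\to X$ from $x$ to $y'$, which we parametrize by arc length. If $s<t$ and $\|g(s)-g(t)\|=\varepsilon$, then $[g(s),g(t)]$ lies in the same compact set. By minimality, $t-s=\varepsilon$ and $g$ is affine on $[s,t]$.

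In particular, $\|g(t)-x\|=\varepsilon$ holds only for $t=\varepsilon$. As $\|g(L)-x\|>\varepsilon$, we get $\|g(t)-x\|>\varepsilon$ for all $t\in(\varepsilon,L]$. For each such $t$ there is $s<t$ with $\|g(s)-g(t)\|=\varepsilon$, so $g$ is affine on $[t-\varepsilon,t]$. It follows that $g$ is affine on $[0,L]$. ∎

## 5. Proof of the main results

We begin with the first assertion of Theorem 2.1. Proposition 2.3 provides a path of finite length, and a second application of Lemma 4.2 straightens it.

**Proposition 5.1.** *Let $\Omega\subseteq X$ be closed and have property* (M). *If $x$ and $y$ belong to a continuum $C\subseteq\Omega$, then $[x,y]\subseteq\Omega$.*

*Proof.* Let $x\ne y$. The set $Q=\operatorname{cl}\operatorname{conv}C$ is compact by Mazur's theorem, and $\Omega\cap Q$ has property (M). We may therefore assume that $\Omega\subseteq Q$.

The number $d_\varepsilon(x,y)$ does not decrease as $\varepsilon$ decreases, so
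$$L=\lim_{i\to\infty}d_{\varepsilon_i}(x,y)$$
exists. It is at least $\|x-y\|$, and it is finite by Proposition 2.3. Choose $\varepsilon_i$-chains from $x$ to $y$ with lengths $L_i\to L$, and parametrize the corresponding polygons on $[0,L]$ with constant speed $L_i/L$. They lie in $Q$ and within $\varepsilon_i$ of $\Omega$. The Arzelà–Ascoli theorem yields a $1$-Lipschitz map $g\colon[0,L]\to\Omega$ with $g(0)=x$ and $g(L)=y$.

Let $0<\eta<L$. Choose $\varepsilon=\varepsilon_i<\eta$ with $d_\varepsilon(x,y)>L-\eta/2$, and then $n\in\mathbb N$ with
$$L-\eta\le n\varepsilon/2\le L-\eta/2 .$$
Then $n\varepsilon/2<d_\varepsilon(x,y)$, and
$$T=\big\{\big(g(s),g(s+\varepsilon/2),\dots,g(s+n\varepsilon/2)\big)\ \big|\ 0\le s\le L-n\varepsilon/2\big\}$$
is an $n$-passage from $x$ to $y$. Moreover, $T_0\subseteq\overline B(x,\eta)$ and $T_n\subseteq\overline B(y,\eta)$.

Apply Lemma 4.2 to the convex function $\varphi=\operatorname{dist}(\cdot,[x,y])$, with $\gamma=0$ and $M=\theta=\eta$. We obtain a train $z$ with $z_0=x$ and $\|z_n-y\|\le\eta$, all of whose entries are within $2\eta$ of $[x,y]$. Put $z_{n+1}=y$. Choose $z'_k\in[x,y]$ with $\|z_k-z'_k\|\le2\eta$, taking $z'_0=x$ and $z'_{n+1}=y$. Consecutive points $z'_k$ are at most $5\eta$ apart. So every point of $[x,y]$ is within $5\eta$ of some $z'_k$, and hence within $7\eta$ of $\Omega$. Since $\eta$ is arbitrary and $\Omega$ is closed, $[x,y]\subseteq\Omega$. ∎

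For $\Omega$ as in Proposition 5.1, the relation $[x,y]\subseteq\Omega$ is an equivalence relation on $\Omega$, since the union of two segments with a common end is a continuum. We call its equivalence classes the *cells* of $\Omega$. Each cell is closed and convex, and every continuum or path connected subset of $\Omega$ lies in one cell. It remains to decide when there is only one cell. In infinite dimensions we use the following lemma.

**Lemma 5.2.** *Let $\Omega\subseteq X$ be closed and have property* (M), *and let $\varepsilon$ be one of the $\varepsilon_i$. Let $a$ and $b$ be the centers of closed discs of radius $2\varepsilon$ contained in $\Omega$. If $\|a-b\|<\varepsilon$, then $[a,b]\subseteq\Omega$.*

*Proof.* Let $w\in\Omega\cap[a,b]$. Since $\|w-a\|<\varepsilon$, the plane of the disc about $a$ meets the sphere $\partial B(w,\varepsilon)$ in a circle $S$ with $a\in\operatorname{conv}S$. All points of $S$ are within $2\varepsilon$ of $a$, so $S\subseteq\Omega$. By the midpoint property, the circle $(w+S)/2$ lies in $\Omega$. By Proposition 5.1, so does its convex hull, which contains $(w+a)/2$.

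In the same way $(w+b)/2\in\Omega$. Starting from $a$ and $b$, these two operations generate all dyadic points of $[a,b]$. As $\Omega$ is closed, the assertion follows. ∎

*Proof of Theorem 2.1.* The first assertion and case (i) follow from the properties of cells stated above.

*Case* (ii). Suppose that $x,y\in\Omega$ lie in different cells. For $j\in\mathbb N$, consider the compact set $\Omega_j=\Omega\cap\overline B(x,\|x-y\|+j)$. Put $A_0=\{x\}$ and $B_0=\{y\}$.

Assume that $A_{j-1},B_{j-1}\subseteq\Omega_j$ are compact and that no cell meets both. Then no continuum in $\Omega_j$ meets both. By Lemma 3.1, $\Omega_j$ is the union of disjoint compact sets $A_j\supseteq A_{j-1}$ and $B_j\supseteq B_{j-1}$. A segment in $\Omega$ from $A_j$ to $B_j$ would be a connected subset of $\Omega_j$, which is impossible. So no cell meets both $A_j$ and $B_j$, and the construction continues.

The sets $A=\bigcup_jA_j$ and $B=\bigcup_jB_j$ are non-empty and disjoint, and they cover $\Omega$. They are closed because $A\cap\Omega_j=A_j$ and $B\cap\Omega_j=B_j$ for all $j\in\mathbb N$. This contradicts the connectedness of $\Omega$.

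*Case* (iii). Some cell $K$ contains three non-collinear points, and hence a relatively open disc $D$ of some radius $\rho>0$. Fix $\varepsilon=\varepsilon_i<\rho$. Let $P$ be the metric projection onto $K$, which is continuous, and put
$$U=\{v\in\Omega\mid \|v-Pv\|<\varepsilon\}.$$

For $v\in U$, let $D_v=D\setminus\overline B(v,\varepsilon)$. The ball meets the plane of $D$, if at all, in a closed disc of radius less than $\rho$. So $D_v$ is non-empty, open in $D$ and path connected.

For $q\in D_v$ we have $\|v-Pv\|<\varepsilon<\|v-q\|$. Hence the segment $[Pv,q]\subseteq K$ contains exactly one point $u(v,q)$ at distance $\varepsilon$ from $v$, and this point differs from $Pv$. It is determined by the unique positive root of a quadratic equation, and it depends continuously on $(v,q)$. By the midpoint property,
$$m(v,q):=\big(v+u(v,q)\big)/2\in\Omega .$$
The set $m(v,D_v)$ is path connected, so it lies in a single cell $K(v)$.

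*Claim. The map $v\mapsto K(v)$ is locally constant on $U$.*

Let $v_0\in U$. Choose $q_1,q_2,q_3\in D_{v_0}$ on three different rays issuing from $Pv_0$. The points $u(v_0,q_l)$, $l=1,2,3$, are distinct and lie on a sphere, so they are not collinear. For $v\in U$ close to $v_0$, we therefore have $q_1,q_2,q_3\in D_v$, and
$$\Delta(v)=\operatorname{conv}\{m(v,q_1),m(v,q_2),m(v,q_3)\}\subseteq K(v)$$
is a non-degenerate triangle. Its incenter and inradius depend continuously on $v$.

Choose $j$ such that $2\varepsilon_j$ is smaller than the inradius of $\Delta(v_0)$. If $v$ is close enough to $v_0$, then Lemma 5.2, with $\varepsilon_j$ in place of $\varepsilon$, applies to the incenters of $\Delta(v)$ and $\Delta(v_0)$. Hence $K(v)=K(v_0)$, which proves the claim.

Now let $W=\{v\in U\mid K(v)=K\}$. Since $K$ is convex, $K\subseteq W$. By the claim, $W$ is open in $\Omega$ and closed in $U$. As $\|v-m(v,q)\|=\varepsilon/2$, every $v\in W$ satisfies
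$$\operatorname{dist}(v,K)\le\varepsilon/2. \tag{3}$$
So the closure of $W$ lies in $U$, and $W$ is closed in $\Omega$. By connectedness, $W=\Omega$. Thus (3) holds for all $v\in\Omega$ and all $\varepsilon=\varepsilon_i<\rho$. Since $K$ is closed, $\Omega=K$. ∎

**Remark 5.3.** Suppose that the distances in (M), in chains and in trains are measured in a norm $|\cdot|$ equivalent to $\|\cdot\|$. Rescale the inner product so that $\|\cdot\|\ge|\cdot|$. Then $\varphi(u)=\|u-c\|^2$ satisfies the inequality in (2), with $\gamma=\varepsilon^2/4$, whenever $|u-v|=\varepsilon$. So Proposition 2.3 remains valid, with $R$ the radius of a Hilbert ball containing $C$. The proofs of Lemmas 4.1 and 4.2, of Proposition 5.1 and of cases (i) and (ii) make no other use of the inner product. Hence these results hold for $|\cdot|$ as well.

*Proof of Theorem 2.2.* We may assume that $\Omega$ has more than one point. Being connected, it then contains pairs of points at every sufficiently small distance. Condition (i) implies (ii) by Theorem 1.2, and it implies (iii) by Lemma 3.2.

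Assume (ii). Then $\delta_\Omega(\varepsilon_i)>0$ along some null sequence. So $\Omega$ has property (M) and contains a ball of positive radius. By Theorem 2.1(iii), it is convex. By Theorem 1.2, the limit superior in (ii) is then a limit, and $\Omega$ is $r$-convex.

Finally, assume (iii) and $\dim X\ge3$. We first show that $\Omega$ contains the center of every circle $S\subseteq\Omega$. Since $\Omega$ is closed, there is a smallest $\rho\ge0$ such that $\Omega$ contains the circle of radius $\rho$ concentric and coplanar with $S$. Suppose that $\rho>0$. For large $j$, apply (iii) to all chords of length $\varepsilon_j$ of this circle, with the vector $v$ in (1) pointing to the center. It follows that $\Omega$ contains the concentric circle of radius
$$\sqrt{\rho^2-\varepsilon_j^2/4}-h_r(\varepsilon_j),$$
which lies in $(0,\rho)$ for large $j$. This contradicts the choice of $\rho$. Hence $\rho=0$, as asserted.

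Now let $x,y\in\Omega$ with $\|x-y\|=\varepsilon_i$. Since $\dim X\ge3$, the points (1) include a circle of radius $h_r(\varepsilon_i)>0$ centered at $(x+y)/2$. Therefore $(x+y)/2\in\Omega$. So $\Omega$ has property (M) and contains a circle. It is convex by Theorem 2.1(iii), and $r$-convex by Lemma 3.2. ∎
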